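\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{Data-driven LMI design under input saturation: a proof by direct substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Porcari, Breschi, Zaccarian and Formentin gave data-based linear matrix inequalities (LMIs) that certify a convergence rate and an ellipsoidal estimate of the basin of attraction for a saturated linear plant, asymptotically in the length of the dataset. We give a short, self-contained proof of their theorem. Each LMI is evaluated at one explicit vector, and no sector lemma, Schur complement or congruence transformation is needed. The guarantees hold for the data-based loop at every sample size for which the LMIs are defined and feasible. They pass to the true plant when the estimation error is below an explicit threshold, and this error vanishes almost surely under conditions on the noise and the excitation. As in the original proof, the rate bound is obtained on the certified ellipsoid; an example shows that it can fail elsewhere in the basin. The same substitution proves the companion results on reachable sets and $\ell_2$-gains.
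\end{abstract}

\end{frontmatter}

\section{Introduction}
A controller learned from measurements must still act through bounded actuators, so its stability certificate is in general only regional. When a model is available, such certificates are obtained from LMIs based on the generalized sector condition of \cite{Sil:05} (see \cite{Tar:11}). Data-based versions were developed in \cite{Seu:23} for bounded process noise, and in \cite{Bre:23}, where the parametrization of \cite{Per:20} is combined with instrumental variables to cope with measurement noise. Continuing the latter work, \cite{Por:24} certify a basin of attraction with a prescribed rate (their Theorem~1), a reachable set (Theorem~2) and an $\ell_2$-gain (Theorem~3). Their proof passes through a closed-loop representation, a Lyapunov difference, the sector condition, a set inclusion, Schur complements and congruences, and it refers to \cite{Bre:23} for several steps.

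In this note we prove Theorem~1 of \cite{Por:24} by substituting one vector into each LMI. The vectors are built from the current state, the saturated input and the next state, and the substitution shows at once that an ellipsoidal norm contracts. The triangle inequality then carries the contraction from the data-based loop to the true plant, provided that the estimation error is below an explicit threshold. We also prove that this error vanishes under the conditions on noise and excitation in Assumption~\ref{as:data}. Theorems~2 and~3 of \cite{Por:24} follow from one more substitution.

The original statement needs care in two respects. Its rate bound is announced on the whole basin of attraction, but it is proved there, and is true in general, only on the certified ellipsoid. Moreover, the word ``asymptotically'' relies on more excitation than the stated rank conditions supply, and it does not cover every feasible gain at a finite sample size. We prove what the original argument establishes, and we show by examples that the stronger readings are false.

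Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:description} treats the data. The design results are proved in Section~\ref{sec:design}. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:comparison} compares the argument with earlier ones.

\paragraph*{Notation.} We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, spectral, Frobenius and $\ell_2$ norms. Stacked column vectors are written $(a,b,\ldots)$, the $j$-th row of $N$ is $N_j$, and $\He(L)=L+L^\top$. For $Q\succ0$, $c(Q)$ is the condition number, $|x|_Q=(x^\top Q^{-1}x)^{1/2}$ and $\mathcal E(Q,s)=\{x:|x|_Q\le s\}$. Thus
\begin{equation}\label{eq:norms}
\lambda_{\min}(Q)^{1/2}|x|_Q\le|x|\le\lambda_{\max}(Q)^{1/2}|x|_Q .
\end{equation}
The map $\sat$ clips the $j$-th entry of a vector to $[-\overline u_j,\overline u_j]$, where $\overline u_j>0$.

\section{Setting and objectives}\label{sec:setting}
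The plant is
\begin{equation}\label{eq:plant}
x^+=Ax+Bv+w,\quad v=\sat(u),\quad y=x+e,
\end{equation}
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and unknown $A$, $B$. The disturbance $w$ is known during the experiments, and $e$ is a zero-mean white noise with covariance $\Sigma_e$. The performance output is $z=Cx+D_uv+D_ww$, with given $C$, $D_u$, $D_w$. We call \eqref{eq:plant} with $u=Kx$ the \emph{true loop}. Given $Q\succ0$, $\eta\in(0,1]$ and $s,\gamma>0$, a loop may have the following properties.
\begin{description}
\item[(BoA) with rate $\eta$.] For $w=0$: $(i)$ the origin is exponentially stable, and solutions starting in $\mathcal E(Q,1)$ satisfy
\begin{equation}\label{eq:rate}
|x(t)|\le\eta^t\sqrt{c(Q)}\,|x(0)|,\qquad t\ge0,
\end{equation}
with strict inequality if $t\ge1$ and $x(0)\neq0$; $(ii)$ $\mathcal E(Q,1)$ lies in the basin of attraction of the origin.
\item[(RS)] If $x(0)=0$ and $\|w\|_2\le s$, then $x(t)\in\mathcal E(Q,s)$ for all $t\ge0$.
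\item[($\ell_2$)] If $x(0)=0$ and $\|w\|_2\le s$, then $\|z\|_2\le\gamma\|w\|_2$.
\end{description}

An experiment provides $v^d(k)$, $w^d(k)$ and $y^d(k)$ for $k=0,\ldots,T$. A second experiment with the same input provides $\tilde y^d(k)$. Let $V$, $Y$, $\tilde Y$ and $\bar Y$ have columns $v^d(k)$, $y^d(k)$, $\tilde y^d(k)$ and $y^d(k+1)-w^d(k)$, respectively, for $k=0,\ldots,T-1$. Set
\begin{equation*}
Z=\begin{bmatrix}V\\ \tilde Y\end{bmatrix},\qquad
S=\begin{bmatrix}V\\ Y\end{bmatrix}Z^\top .
\end{equation*}
The LMIs of \cite{Por:24} involve $S^{-1}$, so we take $S$ invertible. No other rank or length condition is used at a fixed $T$.

\section{Data-driven description of the loop}\label{sec:description}
Let $\Theta=[B\;\;A]$. Its instrumental variable estimate and the estimation error are
\begin{equation*}
\hat\Theta=[\hat B\;\;\hat A]=\bar YZ^\top S^{-1},\qquad
\varepsilon_T=\|\hat\Theta-\Theta\| .
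\end{equation*}
The matrix $\hat B$ is called $B^d_{\rm cl}$ in \cite{Por:24}. The \emph{data-based loop} is
\begin{equation}\label{eq:ddloop}
x^+=\hat Ax+\hat B\sat(Kx)+w .
\end{equation}
Let $E_0$ and $E_1$ have as columns the noise samples $e(k)$ and $e(k+1)$ of the first experiment, $k=0,\ldots,T-1$. By \eqref{eq:plant}, $\bar Y=BV+AY+E_1-AE_0$, and so
\begin{equation}\label{eq:error}
\hat\Theta-\Theta=(E_1-AE_0)Z^\top S^{-1}.
\end{equation}

\begin{assum}\label{as:data}
Almost surely $S$ is invertible for all large $T$, and one of the following holds.
\begin{description}
\item[(A1)] Almost surely, $T^{-1}(E_1-AE_0)Z^\top\to0$ and $\|S^{-1}\|=O(T^{-1})$.
\item[(A2)] The sequence $e$ is independent of the sequence $(v^d,\tilde y^d)$. Almost surely, $T^{-1}\sum_{k<T}|e(k)|^2$ has a finite limit and $\|Z^\top S^{-1}\|=O(T^{-1/2})$.
\end{description}
\end{assum}

Condition (A1) is what \cite{Por:24} use: its first half is their replacement of sample means by expectations, and its second half is tacit. We include (A2) so that this replacement need not be taken for granted. It holds, for instance, if $e$ is i.i.d.\ and independent of $(v^d,\tilde y^d)$, and $ZZ^\top/T$ and $TS^{-1}$ are almost surely bounded.

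\begin{lem}[Consistency]\label{lem:consistency}
Under Assumption~\ref{as:data}, $\varepsilon_T\to0$ almost surely.
\end{lem}
\begin{pf}
Under (A1) this is immediate from \eqref{eq:error}. Assume (A2), and let $\Pi$ be the orthogonal projection onto the row space of $Z$. Since $Z^\top=\Pi Z^\top$, by \eqref{eq:error} it suffices to show that $r_T:=\|E\Pi\|_F^2=o(T)$ for $E=E_0$ and $E=E_1$. Whiteness and independence give
\begin{equation*}
\mathbb E\,r_T=\tr(\Sigma_e)\,\mathbb E\tr\Pi\le(n_u+n_x)\tr(\Sigma_e).
\end{equation*}
Hence $\sum_i r_{i^2}/i^2$ has finite mean, and $r_{i^2}/i^2\to0$ almost surely. Put $p_T=\|E\|_F^2$. The residual $p_T-r_T=\min_L\|E-LZ\|_F^2$ cannot decrease when columns are added. With $m=\lfloor\sqrt T\rfloor^2$ we therefore have
\begin{equation*}
r_T\le r_m+(p_T-p_m)=o(T),
\end{equation*}
because $p_T/T$ converges and $m/T\to1$. \hfill$\blacksquare$
\end{pf}

\section{Data-driven design guarantees}\label{sec:design}
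\subsection{Regional certificates}
The decision variables are $Q=Q^\top\in\mathbb R^{n_x\times n_x}$, $F\in\mathbb R^{(n_u+n_x)\times n_x}$, $N\in\mathbb R^{n_u\times n_x}$ and a diagonal $M\in\mathbb R^{n_u\times n_u}$. All three designs impose
\begin{equation}\label{eq:common}
YZ^\top F=Q,\qquad
\begin{bmatrix}Q&N_j^\top\\ N_j&\overline u_j^2/s^2\end{bmatrix}\succ0\quad\text{for all }j,
\end{equation}
and use the gain
\begin{equation}\label{eq:K}
K=VZ^\top FQ^{-1}.
\end{equation}
Each design adds an LMI with $-2M$ as a diagonal block, which forces $M\succ0$. To a state $x$ we attach the vectors
\begin{equation}\label{eq:vectors}
\begin{aligned}
v&=\sat(Kx), & \hat x&=\hat Ax+\hat Bv,\\
a&=Q^{-1}x, & b&=M^{-1}(Kx-v).
\end{aligned}
\end{equation}

\begin{lem}[Substitution]\label{lem:sub}
Let \eqref{eq:common} and \eqref{eq:K} hold, with $M\succ0$ diagonal. Then
\begin{equation}\label{eq:rows}
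VZ^\top Fa-Mb=v,\qquad \bar YZ^\top Fa-\hat BMb=\hat x,
\end{equation}
and $b^\top(v+Na)\ge0$ whenever $|x|_Q\le s$.
\end{lem}
\begin{pf}
The first identity follows from \eqref{eq:K}. Together with $YZ^\top Fa=x$, it reads $SFa-(Mb,0)=(v,x)$. Multiplying by $\hat\Theta$ gives the second.

If $b_j\neq0$, the $j$-th input saturates, so $|v_j|=\overline u_j$ and $b_jv_j>0$. Evaluating the LMI in \eqref{eq:common} at $(a,\,s^2/v_j)$ gives
\begin{equation*}
0<|x|_Q^2+2s^2\frac{N_ja}{v_j}+s^2\le2s^2\Big(1+\frac{N_ja}{v_j}\Big).
\end{equation*}
Multiplying by $b_jv_j$ shows that $b_j(v_j+N_ja)>0$. Now sum over $j$. \hfill$\blacksquare$
\end{pf}

By \eqref{eq:rows}, the loop \eqref{eq:ddloop} is exactly the closed-loop description used in \cite{Por:24}.

\subsection{Basin of attraction and convergence rate}
The first design requires $\He L(\eta)\prec0$, where
\begin{equation*}
L(\eta)=\begin{bmatrix}
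-\frac\eta2Q&0&0\\
VZ^\top F+N&-M&0\\
\bar YZ^\top F&-\hat BM&-\frac\eta2Q
\end{bmatrix}.
\end{equation*}
Since this inequality is strict, there is a $\rho\in(0,\eta)$ with $\He L(\rho)\preceq0$. Fix any such $\rho$ and put
\begin{equation*}
\kappa=\sqrt{c(Q)\,(1+\|K\|^2)} .
\end{equation*}
Both numbers can be computed from the data and the solution of the LMIs.

\begin{thm}\label{thm:main}
Let $\eta\in(0,1]$. Let $Q,F,N,M$ satisfy \eqref{eq:common} with $s=1$ and $\He L(\eta)\prec0$, and let $K$ be given by \eqref{eq:K}.
\begin{description}
\item[(a)] The data-based loop satisfies (BoA) with rate $\eta$.
\item[(b)] The true loop satisfies (BoA) with every rate $\eta'$ such that $\rho+\kappa\varepsilon_T<\eta'\le1$. In particular, it does so with rate $\eta$ if $\varepsilon_T<(\eta-\rho)/\kappa$.
\item[(c)] Under Assumption~\ref{as:data}, the matrices of the data-based loop converge almost surely to those of the plant as $T\to\infty$. If, in addition, a solution is chosen for each large $T$ with $\kappa/(\eta-\rho)$ bounded, then almost surely the true loop satisfies (BoA) with rate $\eta$ for all large $T$.
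\end{description}
\end{thm}
\begin{pf}
Let $w=0$, $|x|_Q\le1$ and $\zeta=(a,\,b,\,Q^{-1}\hat x/\rho)$. By \eqref{eq:rows}, $L(\rho)\zeta=(-\rho x/2,\;v+Na,\;\hat x/2)$. Therefore
\begin{equation}\label{eq:key}
0\ge2\zeta^\top L(\rho)\zeta
=-\rho|x|_Q^2+2b^\top(v+Na)+\frac{|\hat x|_Q^2}{\rho}.
\end{equation}
The middle term is nonnegative by Lemma~\ref{lem:sub}, so
\begin{equation*}
|\hat x|_Q\le\rho|x|_Q .
\end{equation*}
The next state of the true loop is $x^+=\hat x-(\hat\Theta-\Theta)(v,x)$. Since $|v|\le|Kx|$, the triangle inequality and \eqref{eq:norms} give
\begin{equation*}
|x^+|_Q\le(\rho+\kappa\varepsilon_T)|x|_Q .
\end{equation*}
Thus, on $\mathcal E(Q,1)$, one step multiplies $|x|_Q$ by at most $r$, where $r=\rho$ for the data-based loop and $r=\rho+\kappa\varepsilon_T$ for the true one. If $r<1$, the ellipsoid is invariant, and iteration with \eqref{eq:norms} yields $|x(t)|\le r^t\sqrt{c(Q)}\,|x(0)|$. This is (BoA) with any rate in $(r,1]$, which proves (a) and (b). Part (c) follows from Lemma~\ref{lem:consistency} and (b). \hfill$\blacksquare$
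\end{pf}

Part (a) and the first sentence of (c) are Theorem~1 of \cite{Por:24} in the sense in which it is proved there: the properties hold for the data-based loop, which coincides with the true loop in the limit. Part (b) adds a guarantee for the plant itself at finite $T$.

\begin{rem}
Optimizing over the LMIs may drive $\eta-\rho$ to zero. If $\eta<1$, $\kappa$ stays bounded and $\varepsilon_T\to0$, part (b) still gives (BoA) for the true loop and large $T$, with rate $\eta+o(1)$.
\end{rem}

\subsection{Reachable set and $\ell_2$-gain}
With $U=VZ^\top F=KQ$, the other two designs use
\begin{equation*}
L_2=\begin{bmatrix}
-\frac12Q&0&0&0&0\\
U+N&-M&0&0&0\\
0&0&-\frac12I&0&0\\
CQ+D_uU&-D_uM&D_w&-\frac{\gamma^2}2I&0\\
\bar YZ^\top F&-\hat BM&I&0&-\frac12Q
\end{bmatrix}
\end{equation*}
and the matrix $L_1$ obtained by deleting its fourth block row and column. Put $J=\left[\begin{smallmatrix}U&-M\\ Q&0\end{smallmatrix}\right]$, so that $J(a,b)=(v,x)$.

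\begin{thm}\label{thm:gain}
Let \eqref{eq:common} and \eqref{eq:K} hold, and let $\He L_i\preceq-\mu I$ for some $\mu>0$ and $i\in\{1,2\}$. Then the data-based loop has an exponentially stable origin for $w=0$ and satisfies (RS). If $i=2$, it also satisfies ($\ell_2$). The same conclusions hold for the true loop if $\varepsilon_T\|J\|<\mu$.
\end{thm}
\begin{pf}
Take $i=2$; for $i=1$, delete every term containing $z$. Let $|x|_Q\le s$, let $x^+$ be the next state of the loop considered, and put $d=\hat x+w-x^+$. For $\zeta=(a,\,b,\,w,\,z/\gamma^2,\,Q^{-1}x^+)$, the identities \eqref{eq:rows} give
\begin{equation*}
L_2\zeta=(-x/2,\;v+Na,\;-w/2,\;z/2,\;x^+/2+d).
\end{equation*}
In the data-based loop $d=0$. In the true loop $d=(\hat\Theta-\Theta)J(a,b)$, so $|2d^\top Q^{-1}x^+|\le\varepsilon_T\|J\|\,|\zeta|^2$. Set $\nu=\mu$ in the first case and $\nu=\mu-\varepsilon_T\|J\|>0$ in the second. From $2\zeta^\top L_2\zeta\le-\mu|\zeta|^2$, Lemma~\ref{lem:sub} and $|\zeta|^2\ge|a|^2\ge|x|_Q^2/\|Q\|$, we get
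\begin{equation*}
|x^+|_Q^2+\gamma^{-2}|z|^2\le\big(1-\nu/\|Q\|\big)|x|_Q^2+|w|^2 .
\end{equation*}
For $w=0$ this gives exponential stability. For $x(0)=0$ and $\|w\|_2\le s$, induction on $t$ gives
\begin{equation*}
|x(t)|_Q^2+\gamma^{-2}\sum_{k<t}|z(k)|^2\le\sum_{k<t}|w(k)|^2\le s^2 ,
\end{equation*}
which contains both (RS) and ($\ell_2$). \hfill$\blacksquare$
\end{pf}

Together with Lemma~\ref{lem:consistency}, this proves Theorems~2 and~3 of \cite{Por:24}, in the same asymptotic sense as above.

\section{Examples}\label{sec:examples}
Three scalar examples, with $\overline u=1$ and $w=0$, show why the restrictions in Theorem~\ref{thm:main} are there. They are not used in the proofs.

In the scalar case, every $K$ with $|\hat A+\hat BK|<\eta$ comes from a solution of the LMIs. Indeed, take $F=S^{-1}(KQ,Q)$ and $N=-KQ$, with $Q>0$ and $K^2Q<1$. Then \eqref{eq:common} holds with $s=1$. The first and third rows and columns of $\He L(\eta)$ form a negative definite matrix. The remaining nonzero entries are $-2M$ on the diagonal and $-\hat BM$ off it, so $\He L(\eta)\prec0$ for small $M>0$.

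\textit{The rate bound can fail in the basin.}
Let $\hat A=A=2$, $\hat B=B=1$, $\eta=1/2$ and $K=-2$. The solution $0.9,\,0.8,\,0.6,\,0.2,\,0,\ldots$ lies in the basin, but it violates \eqref{eq:rate} at $t=1$, since $c(Q)=1$. Also, \eqref{eq:rate} is an equality at $t=0$. What does hold throughout the basin is that each solution enters $\mathcal E(Q,1)$ and obeys the bound from that time on.

\textit{The error threshold must depend on the solution.}
Let $\hat B=B=1$ and $\hat A=A-\varepsilon$, with $0<\varepsilon<\eta$ arbitrarily small. The gain $K=\eta-A+\varepsilon/2$ is feasible, since $\hat A+\hat BK=\eta-\varepsilon/2$. Yet the true loop has the pole $\eta+\varepsilon/2$ at the origin.

\textit{Rank conditions cannot replace Assumption~\ref{as:data}.}
Let $A=1$, $B=\pm1$, $x(0)=0$ and $v^d=(1,-1,0,0,\ldots)$, with independent standard Gaussian noise samples in both experiments. For $T\ge3$ the input is persistently exciting of order two. Almost surely the data matrices have full rank, $S$ is invertible and $\hat B\neq0$, so the LMIs are feasible. The state equals $B$ at time $1$ and zero otherwise. The laws of the infinite data records for $B=1$ and $B=-1$ therefore have the same null sets. No gain stabilizes both plants, so no design rule can succeed almost surely, for all large $T$, on both.

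\section{Comparison with earlier proofs}\label{sec:comparison}
The proof in \cite{Por:24}, like the model-based proof in \cite{Seu:23}, works towards the LMIs. It writes the Lyapunov difference as a quadratic form, adds a sector term with a multiplier, and recovers the LMI by Schur complements and a congruence. A second Schur complement and congruence place the ellipsoid inside the region where the sector condition is valid. Here the first chain is replaced by \eqref{eq:key}. The second chain and the sector lemma are replaced by the single evaluation in Lemma~\ref{lem:sub}, and the closed-loop representation lemma by \eqref{eq:rows}. No auxiliary matrix inequality is formed, and no outside result on saturation or identification is invoked.

Several ingredients are not new. The LMIs, the Lyapunov function $|x|_Q^2$ and the identity \eqref{eq:error} are those of \cite{Bre:23} and \cite{Por:24}. The inequality $b^\top(v+Na)\ge0$ is the generalized sector condition of \cite{Sil:05}, read here directly from the LMI. Keeping the next state as a coordinate of the test vector is familiar from formulations based on Finsler's lemma (\cite{Oli:01}). That a direct data-driven design can coincide with a design for an estimated model is known from \cite{Dor:23} and, with instruments, from \cite{Win:22}. In Lemma~\ref{lem:consistency}, the projection bound is standard in least squares, the passage through perfect squares goes back to \cite{Raj:32}, and filling the gaps by monotonicity is in the spirit of \cite{Ete:81}.

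\section{Conclusions}
The guarantees of \cite{Por:24} for the data-based loop follow from evaluating each LMI at one vector. They hold for the true plant once the estimation error falls below an explicit threshold, and the error vanishes under Assumption~\ref{as:data}. Data collected under feedback from the noisy measurements generally violate that assumption. Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:gain} still apply to such data, but a separate bound on $\varepsilon_T$ is then needed.

\end{document}
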